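\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks=true]{hyperref}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\declaretheorem[name=Theorem]{thm}
\declaretheorem[name=Lemma,sibling=thm]{lem}
\declaretheorem[name=Definition,sibling=thm,style=definition]{defn}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\VV}{V_{\lambda}^{k}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Multiclass Calibration under $\ell_p$ Error\\ with No Loss of Accuracy}
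\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples are needed to calibrate a given $k$-class predictor under the $\ell_p$ calibration error of Bairaktari and Nguyen. For $p>1$ and $q=p/(p-1)$, their algorithm reaches error $\varepsilon$ with $\tilde O(\varepsilon^{-2q}\log k)$ samples and may increase the squared error by $\tilde O(\varepsilon^{q})$. We give a polynomial-time algorithm that uses $O(\varepsilon^{-\max\{2,q\}})$ samples and does not increase the squared error. The bound has no logarithmic factors, does not depend on the number of classes or bins, and is optimal for every fixed $p>1$. The output is a deterministic predictor, and the result extends to multicalibration at the cost of a factor logarithmic in the number of groups. For $p=1$, we show that no polynomial number of samples suffices.
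\end{abstract}

\section{Introduction}

A probabilistic prediction is useful to a decision maker only if its numbers can be taken at face value. Calibration \cite{Dawid82,FV98} makes this precise: among the inputs that receive a given prediction, the labels should be distributed as predicted. Often one already has an accurate model $f$ and a limited supply of labeled data. The task is then to modify $f$ so that it becomes calibrated without becoming less accurate.

With $k$ classes, a prediction is a point of the simplex, and a fine partition of the simplex has exponentially many bins. Bairaktari and Nguyen \cite{BN25} introduced an error measure for which the task is nevertheless tractable. For every bin and class, take the bias of the predictor weighted by the mass of the bin. The \emph{$\ell_p$ calibration error} is the $\ell_p$ norm of these numbers. For $p=1$ it is the expected calibration error, and for $p=\infty$ it is the measure used in \cite{HJZ23,DLLT23}. Write $q=p/(p-1)$ and $\beta=2(\varepsilon/2)^{q}$. The main theorem of \cite{BN25} states that, for $p>1$ and bins of width $1/\lceil1/\beta\rceil$,
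\[
O\left(\beta^{-2}\log^{3}(1/\beta)\log\left(k/(\beta\delta)\right)\right)
\]
samples suffice to reach error $\varepsilon$ with probability $1-\delta$, while the squared error grows by $O(\beta\log(1/\beta))$. The exponent $2q$ of $1/\varepsilon$ was known to be right only at $p=\infty$.

This leaves two questions.
\begin{enumerate}
\item What is the optimal sample complexity for each $p$?
\item Does any accuracy have to be given up?
\end{enumerate}
We answer both.

\begin{thm}[Informal version of Theorems \ref{thm:main} and \ref{thm:lower}]
Fix $p\in(1,\infty]$. There is an algorithm that, given a predictor $f:\X\to\Delta_k$ and any bin width, draws $O(\varepsilon^{-\max\{2,q\}}\log(2/\delta))$ samples, runs in polynomial time, and with probability at least $1-\delta$ returns a deterministic predictor $h:\X\to\Delta_k$ such that
\begin{enumerate}
\item the $\ell_p$ calibration error of $h$ is at most $\varepsilon$, and
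\item the squared error of $h$ is at most the squared error of $f$.
\end{enumerate}
Any algorithm that guarantees the first property for all $k$ needs $\Omega(\varepsilon^{-\max\{2,q\}})$ samples.
\end{thm}

The table compares the two results for fixed $p$ and $\delta$. The exponent improves for every finite $p$, and it is halved for $p\le2$. At $p=\infty$ we remove all logarithmic factors.

\begin{center}
\begin{tabular}{lcccc}
\hline
 & samples, $1<p\le2$ & samples, $2\le p\le\infty$ & added squared error & bin width\\
\hline
\cite{BN25} & $\tilde O(\varepsilon^{-2q}\log k)$ & $\tilde O(\varepsilon^{-2q}\log k)$ & $\tilde O(\varepsilon^{q})$ & $\Theta(\varepsilon^q)$\\
This paper & $\Theta(\varepsilon^{-q})$ & $\Theta(\varepsilon^{-2})$ & $0$ & any\\
\hline
\end{tabular}
\end{center}

Bairaktari and Nguyen also ask for an extension to multicalibration \cite{HKRR18}, where the predictor must be calibrated on each member of a collection $\cG$ of possibly overlapping groups. We prove our theorem in that generality, with an extra factor $\log(2|\cG|)$. Finally, we show that the restriction $p>1$ is necessary. For $p=1$, constant error, and bins of width $1/\lambda$ with $\lambda$ between a large constant and $k$, calibrating without a loss of accuracy takes $\exp(\Theta(\lambda\log(2k/\lambda)))$ samples.

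\subsection{Our techniques}

The analysis of \cite{BN25} bounds the $\ell_\infty$ error and interpolates with the trivial bound on the $\ell_1$ error. We interpolate from the $\ell_2$ error instead, as one does when learning a single distribution in $\ell_p$ \cite{Wag15}. The problem becomes that of reaching $\ell_2$ error $\gamma$ with $n=O(1/\gamma^2)$ samples. If $f$ already has this error, we return it. Otherwise, one correction step lowers its squared error by $\Omega(\gamma^2)$, and the rest of the algorithm may spend this amount. This budget is of order $1/n$, far below the accuracy $1/\sqrt n$ to which a squared error can be estimated.

We divide the feature space into fine cells, learn a randomized predictor in one online pass, and then fix one random prediction for each cell. This outline is due to Noarov and Roth \cite{NR26}, who observed that fixing the randomness is harmless for calibration if the predictions on heavy cells are close to the true label means. They enforce this with confidence intervals. Making all intervals valid at once costs a logarithmic factor, so we use a soft constraint: each prediction is pulled toward the empirical mean of its cell with a strength proportional to the empirical mass of the cell. A second pull, toward the starting predictor, has a strength that is tuned multiplicatively. A single potential function then controls the calibration error, the variance of the rounding, and the squared error.

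One obstacle remains. Rounding preserves the squared error in expectation, but a good expectation may be due to rare, very good outcomes, while almost every outcome exceeds the budget. We show that large fluctuations can occur only if some cell has a large bias. Such a cell can be found by size-biased sampling, without a union bound over cells. Re-estimating the prediction on this \emph{one} cell gains enough to cover the fluctuations of all the others with constant probability, and it changes the calibration error by only $O(1/\sqrt n)$. Repetition and validation then raise the success probability.

\subsection{Related work}

The closest work is \cite{BN25}, whose definition we use and whose theorem is, to our knowledge, the best previous result for this problem. Its algorithm merges heavy bins and uses differential privacy to reuse samples. Our algorithm does neither. The earlier multiclass algorithms for $p=\infty$ \cite{HJZ23,DLLT23} learn a predictor from scratch. Gopalan, Hu and Rothblum \cite{GHR24} prove an exponential lower bound for \emph{testing} multiclass calibration. Our lower bound for $p=1$ uses a similar instance, with separated predictions and random labels. It concerns producing a calibrated predictor, which is easy if accuracy is ignored.

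For scalar outcomes, Collina, Lu, Noarov and Roth \cite{CLNR26} show that $\ell_1$ multicalibration has sample complexity $\tilde\Theta(\varepsilon^{-3})$. Noarov and Roth \cite{NR26} attain this rate with a deterministic predictor. More generally, they pass any finite family $\mathcal A$ of bounded tests up to error $\varepsilon$ with $\tilde O(\log|\mathcal A|/\varepsilon^2)$ samples. Okoroafor \cite{Oko26} gives an oracle-efficient algorithm, in which Hadamard tests control the $\ell_2$ norm of the biases. For $k=2$, these tools give the calibration part of our $\ell_2$ bound up to logarithmic factors. Treating accuracy as one more test bounds the added squared error by $O(\varepsilon)$, which is too much for our budget. Hu, Tian and Yang \cite{HTY26} recalibrate an online binary predictor to $\ell_1$ error $\varepsilon$ with excess loss $\varepsilon^2$ in $\Theta(\varepsilon^{-3})$ rounds, using randomized predictions. We share their idea of weighting the two objectives unequally.

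Our online pass is a form of approachability \cite{Bla56}, or defensive forecasting \cite{VNTS05}, followed by an online-to-batch conversion as in \cite{GJNPR22}. Like Farina and Perdomo \cite{FP26a,FP26b}, we make it efficient in high dimension by solving an expected variational inequality \cite{ZAT25} in each round. The multiplicative weight follows the Prod rule \cite{CMS07}, which was used in \cite{SNL14} to keep the regret to a baseline constant. The initial correction is the standard boosting step of \cite{HKRR18}.

\section{Preliminaries}\label{sec:prelim}

Samples $(x,y)$ are drawn independently from a distribution $D$. Here $x$ lies in a feature space $\X$, and $y\in\{0,1\}^k$ is the one-hot encoding of a label in $[k]$. A predictor is a function from $\X$ to the simplex $\Delta_k$. An unmarked norm $\|\cdot\|$ is Euclidean, norms of arrays are taken entrywise, and $\pi$ is the Euclidean projection onto $\Delta_k$. We often use that $\|u-u'\|^2\le2$ and $\|\pi(z)-u\|\le\|z-u\|$ for $u,u'\in\Delta_k$ and $z\in\R^k$. The squared error of $h$ is
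\[
L(h)=\E\|h(x)-y\|^2 .
\]

For $\lambda\in\N^+$, the bin of $u\in\Delta_k$ is $R(u)=(\lfloor\lambda u_j\rfloor/\lambda)_{j\in[k]}$. The set of bins $\VV=R(\Delta_k)$ has at most $\binom{\lambda+k}{k}$ elements, since $\lambda R(u)$ is a vector of nonnegative integers with sum at most $\lambda$. We let $\cG$ be a finite nonempty collection of subsets of $\X$, called groups. Ordinary calibration is the case $\cG=\{\X\}$. In running times, an arithmetic operation, an evaluation of $f$, and a membership query to a group each count as one step.

We work with arrays $W$ that consist of a block $W_{S,v}\in\R^k$ for every $S\in\cG$ and $v\in\VV$. Write $W_S=(W_{S,v})_v$ and set
\[
r=2+2\lceil\log_2|\cG|\rceil,\qquad \Psi(W)=\Big(\sum_{S\in\cG}\|W_S\|^r\Big)^{2/r}.
\]
The function $\sqrt\Psi$ is a norm, and for a single group it is the Euclidean norm. Since $|\cG|^{2/r}\le2$,
\begin{equation}\label{eq:psi}
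\max_S\|W_S\|^2\le\Psi(W)\le2\max_S\|W_S\|^2 .
\end{equation}

The next three lemmas are standard; see \cite{JN08}, \cite{Zin03,ZAT25} and \cite{BLM13}, respectively. The Appendix contains short proofs of all of them except Bernstein's inequality.

\begin{restatable}{lem}{lemsmooth}\label{lem:smooth}
For all arrays $W$ and $U$, we have $|\ip{\nabla\Psi(W)}{U}|\le2\sqrt{\Psi(W)\Psi(U)}$ and
\[
\Psi(W+U)\le\Psi(W)+\ip{\nabla\Psi(W)}{U}+(r-1)\Psi(U).
\]
If $X_1,\dots,X_n$ are bounded random arrays adapted to a filtration $(\F_t)$, then
\[
\E\,\Psi\Big(\sum_t\big(X_t-\E[X_t\mid\F_{t-1}]\big)\Big)\le4r\sum_t\E\,\Psi(X_t).
\]
\end{restatable}

\begin{restatable}{lem}{lemevi}\label{lem:evi}
Let $F:\Delta_k\to\R^k$ be any function with $\|F(u)\|\le B$ for all $u$. Let $u_1=(1/k,\dots,1/k)$ and $u_{j+1}=\pi\big(u_j+F(u_j)/(B\sqrt J)\big)$. Then, for every $z\in\Delta_k$,
\[
\frac1J\sum_{j=1}^J\ip{F(u_j)}{z-u_j}\le\frac{2B}{\sqrt J}.
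\]
\end{restatable}

\begin{restatable}{lem}{lemconc}\label{lem:conc}
Let $\bar X$ be the average of $n$ independent copies of $X$.
\begin{enumerate}
\item If $X$ is a vector with $\|X\|^2\le2$, then $\|\bar X-\E X\|\le\sqrt{2/n}+2\sqrt{\ln(1/\delta)/n}$ with probability at least $1-\delta$.
\item (Bernstein) If $X$ is real and $|X-\E X|\le b$, then $\P[|\bar X-\E X|>t]\le2\exp\big(-\frac{nt^2}{2\operatorname{Var}X+2bt/3}\big)$ for all $t>0$.
\end{enumerate}
\end{restatable}

\section{Optimal Multiclass Calibration under $\ell_p$ Error}\label{sec:main}

For $\cG=\{\X\}$, the following is the definition of \cite{BN25}.

\begin{defn}
The \emph{bias array} $\cE(h)$ of a predictor $h$ has blocks
\[
\cE_{S,v}(h)=\E\big[(y-h(x))\,\one[x\in S,\ R(h(x))=v]\big].
\]
For $p\in[1,\infty]$, the \emph{$\ell_p$ calibration error} of $h$ is $\Err_p(h)=\max_{S\in\cG}\|\cE_S(h)\|_p$. We write $\hat\cE(h)$ for the same array with the expectation replaced by an average over a sample.
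\end{defn}

\begin{thm}\label{thm:main}
Let $p\in(1,\infty]$ and $q=p/(p-1)$, with $q=1$ for $p=\infty$. Let $\varepsilon,\delta\in(0,1)$ and $k,\lambda\in\N^+$. Given a predictor $f:\X\to\Delta_k$ and a collection of groups $\cG$, Algorithm \ref{alg:main} with $\gamma=2(\varepsilon/2)^{\max\{2,q\}/2}$ draws
\[
O\left(\left(\frac2\varepsilon\right)^{\max\{2,q\}}\log(2|\cG|)\,\log\frac2\delta\right)
\]
samples, where the hidden constant is absolute. With probability at least $1-\delta$, it returns a deterministic predictor $h:\X\to\Delta_k$ with
\[
\Err_p(h)\le\varepsilon\qquad\text{and}\qquad L(h)\le L(f).
\]
The running time and the time to evaluate $h$ are polynomial in $k$, $|\cG|$ and the number of samples.
\end{thm}

By the next lemma, it is enough to reach $\Err_2(h)\le\gamma$ with $O(\gamma^{-2}\log(2|\cG|)\log(2/\delta))$ samples.

\begin{restatable}{lem}{leminterp}\label{lem:interp}
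Let $p>1$. If $\Err_2(h)\le2(\varepsilon/2)^{\max\{2,q\}/2}$, then $\Err_p(h)\le\varepsilon$.
\end{restatable}

Algorithm \ref{alg:main} first tests $f$. If $f$ fails the test, the algorithm corrects and discretizes it, which gives a more accurate predictor $g$ with finite range. It then runs several independent trials of Algorithm \ref{alg:trial} starting from $g$, and returns a candidate that passes a second test.

\begin{algorithm}[t]
\caption{Calibration with No Loss of Accuracy}\label{alg:main}
\textbf{Input:} predictor $f$, groups $\cG$, binning $R$, parameters $\gamma$ and $\delta$.

\smallskip
Set $T\gets\lceil2\cdot10^4\ln(4/\delta)\rceil$, $n_0\gets\lceil10^4\gamma^{-2}\ln(12T|\cG|/\delta)\rceil$ and $K\gets\lceil64/\gamma^2\rceil$.
\begin{enumerate}
\item \emph{Test.} Compute $\hat\cE(f)$ on $n_0$ samples. If $\|\hat\cE_S(f)\|\le3\gamma/4$ for all $S\in\cG$, output $f$ and stop.
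\item \emph{Correct.} Choose $S$ with $\|\hat\cE_S(f)\|>3\gamma/4$ and let
\[
f'(x)=\pi\big(f(x)+\one[x\in S]\,\hat\cE_{S,R(f(x))}(f)\big).
\]
Define $g(x)$ by rounding each coordinate of $f'(x)$ down to a multiple of $1/K$, and then adding $1/K$ to coordinates $1,2,\dots$ until the sum is $1$.
\item \emph{Try.} Run Algorithm \ref{alg:trial} $T$ times, with fresh samples and coins, to get $T$ candidates.
\item \emph{Validate.} Draw $n_0$ fresh samples. Accept a candidate $h$ if $\|\hat\cE_S(h)\|\le3\gamma/4$ for all $S\in\cG$ and the sample average of
\[
w_h(x,y)=\|h(x)-y\|^2-\|g(x)-y\|^2+\tfrac18\|h(x)-g(x)\|^2
\]
is at most $\gamma^2/16$.
\end{enumerate}
\textbf{Output:} the first accepted candidate, or $f$ if there is none.
\end{algorithm}

A trial sees $x$ only through its \emph{cell} $c(x)=(g(x),\{S\in\cG:x\in S\})$. Let $\cC$ be the finite set of all pairs $c=(g_c,\cG_c)$, where $g_c\in\Delta_k$ has coordinates that are multiples of $1/K$ and $\cG_c\subseteq\cG$. The algorithm never lists this set. The mass and the label mean of a cell are
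\[
\mu_c=\P[c(x)=c],\qquad m_c=\E[y\mid c(x)=c],
\]
with $m_c=g_c$ if $\mu_c=0$. For $u,z\in\Delta_k$, let $\xi(c,u,z)$ be the array with blocks
\[
\xi(c,u,z)_{S,v}=(z-u)\,\one[S\in\cG_c,\ R(u)=v].
\]
It is affine in $z$, and by \eqref{eq:psi},
\begin{equation}\label{eq:xi}
\Psi(\xi(c,u,z))\le2\|z-u\|^2\le4 .
\end{equation}

A \emph{randomized predictor} $H$ assigns to each cell a finitely supported distribution $H_c$ on $\Delta_k$. We define
\begin{align*}
\cE(H)&=\sum_c\mu_c\,\E_{u\sim H_c}\xi(c,u,m_c), &
L(H)&=\E_{(x,y)}\E_{u\sim H_{c(x)}}\|u-y\|^2,\\
M(H)&=\sum_c\mu_c\,\E_{u\sim H_c}\|u-g_c\|^2, &
Q(H)&=\sum_c\mu_c^2\,\E_{u\sim H_c}\|u-m_c\|^2 .
\end{align*}
All four are linear under mixtures. For a deterministic predictor $h$ that is constant on cells, $\cE$ and $L$ agree with the earlier definitions, and $M(h)=\E\|h(x)-g(x)\|^2$. Thus $M$ measures how far we have moved from $g$. The quantity $Q$ will bound the variance of the rounding.

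\begin{algorithm}[t]
\caption{One Trial}\label{alg:trial}
\textbf{Input:} $g$, $\cG$, $R$, $\gamma$ and $n_0$.

\smallskip
Let $n$ be the least power of two with $n\ge2\cdot10^8\,r/\gamma^2$. Let $B=8rn$, and let $J$ be the least power of two with $J\ge(2Bn)^2$. Each of Steps 1--4 uses $n$ fresh samples.
\begin{enumerate}
\item \emph{Estimate.} Let $\hat\mu_c$ be the fraction of samples in cell $c$, and let $\hat m_c$ be their mean label ($g_c$ if there are none).
\item \emph{Learn.} Set $W_1\gets0$ and $a_1\gets1$. For $t=1,\dots,n$:
\begin{enumerate}
\item For each cell $c$, define (implicitly)
\[
F_{t,c}(u)=\sum_{S\in\cG_c}\nabla\Psi(W_t)_{S,R(u)}+a_t(g_c-u)+2r\hat\mu_c(\hat m_c-u).
\]
Let $H_{t,c}$ be uniform on the iterates $u_{t,c,1},\dots,u_{t,c,J}$ of Lemma \ref{lem:evi} for $F_{t,c}$.
\item Draw $(x_t,y_t)$ and let $c_t=c(x_t)$. With $u\sim H_{t,c_t}$, compute
\[
\xi_t=\E_u\,\xi(c_t,u,y_t),\qquad z_t=\E_u\ip{g_{c_t}-u}{y_t-u}.
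\]
\item Set $W_{t+1}\gets W_t+\xi_t/n$ and $a_{t+1}\gets a_t(1+z_t/32)$.
\end{enumerate}
Let $H_c=\frac1n\sum_tH_{t,c}$, with mean $\bar u_c$ and variance $\sigma_c^2=\E_{u\sim H_c}\|u-\bar u_c\|^2$.
\item \emph{Select.} Let $\hat\omega_c=\frac{\sigma_c}{n}\sum_{i:c(x_i)=c}(y_i-\bar u_c)$. Draw a cell $c^*$ with probability proportional to $\|\hat\omega_c\|^2$ (take any cell if all these weights vanish).
\item \emph{Repair.} Let $\tilde m$ be the mean label of the samples in $c^*$ ($g_{c^*}$ if there are none).
\item \emph{Round.} Draw an $n_0$-wise independent function $\tau:\cC\to[n]\times[J]$ with uniform values. Let $u_c=u_{t,c,j}$, where $(t,j)=\tau(c)$.
\end{enumerate}
\textbf{Output:} $h(x)=\tilde m$ if $c(x)=c^*$, and $h(x)=u_{c(x)}$ otherwise.
\end{algorithm}

The limited independence of $\tau$ serves only to give $h$ a short description. We call a trial \emph{ideal} if $\tau$ is instead fully random, so that the predictions $u_c\sim H_c$ are independent. We call a candidate \emph{good} if
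\[
\Err_2(h)\le\gamma/2\qquad\text{and}\qquad L(h)+\tfrac14M(h)\le L(g)+\gamma^2/32 .
\]

The proof of Theorem \ref{thm:main} occupies four subsections. Lemmas \ref{lem:first} and \ref{lem:validate} reduce the problem to producing one good candidate. Lemmas \ref{lem:potential} and \ref{lem:loss-H} analyze the randomized predictor $H$. Lemmas \ref{lem:repair} and \ref{lem:round-loss} bound the squared error after rounding. Lemmas \ref{lem:round-cal} and \ref{lem:time} bound the calibration error and the running time. The lemmas are proved in the Appendix. The constants are large, and we have not tried to optimize them.

\subsection{Correctness of the Tests}\label{sub:tests}

The first test either certifies $f$ or provides a budget of squared error for the trials.

\begin{restatable}{lem}{lemfirst}\label{lem:first}
With probability at least $1-\delta/4$, either Algorithm \ref{alg:main} stops in Step 1 and $\Err_2(f)\le\gamma$, or it continues and $L(g)\le L(f)-\gamma^2/8$.
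\end{restatable}

The second test has to compare squared errors at scale $\gamma^2$ using about $1/\gamma^2$ samples. This is possible because the variance of the comparison is $O(M(h))$, and a good candidate has a margin proportional to $M(h)$.

\begin{restatable}{lem}{lemvalidate}\label{lem:validate}
Fix $g$ and any $T$ candidates. With probability at least $1-\delta/4$ over the validation sample, every good candidate is accepted, and every accepted candidate $h$ satisfies $\Err_2(h)\le\gamma$ and $L(h)\le L(g)+3\gamma^2/32$.
\end{restatable}

\subsection{Guarantees for the Randomized Predictor}\label{sub:online}

We now fix $g$ and study one trial. The three terms of $F_{t,c}$ control $\cE(H)$, $L(H)$ and $Q(H)$, in that order. We analyze them together through the potential $\Psi(W_t)+32a_t/n$.

\begin{restatable}{lem}{lempotential}\label{lem:potential}
We have $\E\,\Psi(\cE(H))\le74r/n$, $\E\,Q(H)\le44/n$ and $\E\,a_{n+1}\le r$.
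\end{restatable}

The weight $a_t$ grows exponentially if the predictions move away from $g$ without improving on it. The bound on $a_{n+1}$ therefore gives a bound of order $r/n$ on the added squared error.

\begin{restatable}{lem}{lemlossH}\label{lem:loss-H}
With probability at least $3/4$, we have $L(H)+\frac34M(H)\le L(g)+192r/n$.
\end{restatable}

\subsection{Accuracy of the Rounded Predictor}\label{sub:accuracy}

Define
\[
s_c=\mu_c\|\bar u_c-m_c\|^2,\qquad
\sigma^2=\sum_c\mu_c\sigma_c^2,\qquad
\bar s=\frac1{\sigma^2}\sum_c\mu_c\sigma_c^2s_c,\qquad
\nu=\mu_{c^*}\|\tilde m-m_{c^*}\|^2,
\]
with $\bar s=0$ if $\sigma=0$. Repairing the cell $c^*$ lowers the squared error of the mean predictor $\bar u$ by $s_{c^*}-\nu$. The linear part of the change in squared error due to rounding has variance at most $4\sigma^2\bar s$. We therefore want $s_{c^*}$ to be comparable to the weighted average $\bar s$. The analysis uses three events.
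\begin{enumerate}
\item Event $A_1$: $L(H)+\frac34M(H)\le L(g)+192r/n$.
\item Event $A_2$: $\bar s\le16s_{c^*}+512/n$.
\item Event $A_3$: $\nu\le4/n$.
\end{enumerate}

\begin{restatable}{lem}{lemrepair}\label{lem:repair}
Given any outcome of Steps 1--2, event $A_2$ has probability at least $1/2$. Given any outcome of Steps 1--3, the expectation of $\nu$ is at most $2/n$, and event $A_3$ has probability at least $1/2$.
\end{restatable}

\begin{restatable}{lem}{lemroundloss}\label{lem:round-loss}
Fix an outcome of Steps 1--4 for which $A_1$, $A_2$ and $A_3$ hold. With probability at least $1/1862$, the output of an ideal trial satisfies $L(h)+\frac14M(h)\le L(g)+200r/n$.
\end{restatable}

\subsection{Calibration Error and Running Time}\label{sub:calibration}

The bound on $Q(H)$ limits the effect on the bias array of both the rounding and the repair.

\begin{restatable}{lem}{lemroundcal}\label{lem:round-cal}
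The output of an ideal trial satisfies $\E\,\Psi(\cE(h))\le2000r/n$.
\end{restatable}

\begin{restatable}{lem}{lemtime}\label{lem:time}
Algorithm \ref{alg:main} can be run, and its output evaluated, in time polynomial in $k$, $|\cG|$, $1/\gamma$ and $\log(2/\delta)$.
\end{restatable}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The algorithm draws at most $2n_0+4nT=O(\gamma^{-2}\log(2|\cG|)\log(2/\delta))$ samples, and Lemma \ref{lem:time} bounds the time. By Lemmas \ref{lem:interp} and \ref{lem:first}, it remains to fix $g$ with $L(g)\le L(f)-\gamma^2/8$ and show that, with probability at least $1-3\delta/4$, the output has $\Err_2(h)\le\gamma$ and $L(h)\le L(f)$.

Consider ideal trials first. Note that $200r/n\le\gamma^2/32$. By Lemmas \ref{lem:loss-H}, \ref{lem:repair} and \ref{lem:round-loss}, a candidate meets the second condition for being good with probability at least $\frac34\cdot\frac12\cdot\frac12\cdot\frac1{1862}>10^{-4}$. By \eqref{eq:psi}, Lemma \ref{lem:round-cal} and Markov's inequality, it violates the first condition with probability at most $8000r/(n\gamma^2)\le4\cdot10^{-5}$. So it is good with probability at least $5\cdot10^{-5}$, and the probability that none of the $T$ candidates is good is at most $\delta/4$. By Lemma \ref{lem:validate}, some candidate is accepted with probability at least $1-\delta/2$.

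Now consider the actual trials. Condition on all samples, including the validation sample, and on all coins other than the functions $\tau$. Which candidates are accepted then depends only on the values of these functions on at most $n_0$ fixed cells. These values have the same joint distribution in actual and in ideal trials. Hence the actual algorithm also accepts some candidate with probability at least $1-\delta/2$.

Finally, apply Lemma \ref{lem:validate} to the actual candidates. Except with probability $\delta/4$, every accepted candidate has $\Err_2(h)\le\gamma$ and $L(h)\le L(g)+3\gamma^2/32\le L(f)-\gamma^2/32$.
\end{proof}

The proof never uses the shape of the bins. Theorem \ref{thm:main} therefore holds for every efficiently computable partition of $\Delta_k$ into finitely many bins.

\section{Lower Bounds}\label{sec:lower}

In this section $\cG=\{\X\}$. An algorithm may be randomized and, as above, returns a function $h:\X\to\Delta_k$. If $\X$ is a single point, then $\Err_p(h)=\|h-\E y\|_p$ for every $\lambda$. Calibration thus contains the problem of learning a distribution in $\ell_p$, whose sample complexity was determined by Waggoner \cite{Wag15}. We state the consequence for calibration and include a proof for completeness.

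\begin{restatable}{thm}{thmlower}\label{thm:lower}
Let $p>1$, $\varepsilon\le1/9$, $\delta\le1/8$, $k\ge2$ and $\lambda\in\N^+$. Suppose that an algorithm draws $n$ samples and, on every instance, returns $h$ with $\Err_p(h)\le\varepsilon$ with probability at least $1-\delta$. Then $n\ge\frac{1}{64\varepsilon^2}\ln\frac1{4\delta}$. If $k\ge2(9\varepsilon)^{-q}$, then also $n\ge\frac14(9\varepsilon)^{-q}$.
\end{restatable}

For $p\ge2$, Theorem \ref{thm:main} is therefore optimal in both $\varepsilon$ and $\delta$, for all $k\ge2$ and all $\lambda$. For fixed $p\in(1,2)$ and constant $\delta$, it is optimal in $\varepsilon$ once $k\ge2(9\varepsilon)^{-q}$.

For $p=1$, the constant predictor that outputs the empirical label frequencies reaches error $\varepsilon$ with $O(k/\varepsilon^2)$ samples. The problem becomes much harder when accuracy has to be preserved, even approximately.

\begin{restatable}{thm}{thmece}\label{thm:ece}
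Let $s\ge12$, $k\ge16s$ and $\lambda>8s$ be integers. Suppose that an algorithm draws $n$ samples and, on every instance, with probability greater than $1/2$ returns $h$ with $\Err_1(h)\le1/2$ and $L(h)\le L(f)+1/(512s)$. Then
\[
n>\frac{1}{1024s}\left(\frac{\lfloor k/s\rfloor}{4}\right)^{s/2}.
\]
\end{restatable}

In particular, for fine enough bins, no number of samples polynomial in $k$ and $1/\alpha$ allows an added squared error of at most $\alpha$. When $\lambda$ lies between a large absolute constant and $k$, the choice $s=\lfloor\lambda/16\rfloor$ gives $n\ge\exp(\Omega(\lambda\log(2k/\lambda)))$. The exponent is tight up to a constant factor. Indeed, $\Err_1(h)\le\sqrt{k|\VV|}\,\Err_2(h)$, so Theorem \ref{thm:main} with $p=2$ reaches $\Err_1(h)\le\varepsilon$ and $L(h)\le L(f)$ with $O\big(k\binom{\lambda+k}{k}\varepsilon^{-2}\log(2/\delta)\big)$ samples.

\section{Conclusion}

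For every fixed $p>1$, the sample complexity of calibrating a given multiclass predictor to $\ell_p$ error $\varepsilon$ is $\Theta(\varepsilon^{-\max\{2,q\}})$ in the worst case over $k$. This is the cost of learning a single distribution in $\ell_p$, and it can be achieved in polynomial time with no increase in squared error. For $p=1$, preserving accuracy is much more expensive than learning a distribution.

Some questions remain. For $1<p<2$, the factor $\log(1/\delta)$ multiplies $\varepsilon^{-q}$ in our upper bound but only $\varepsilon^{-2}$ in the lower bound, and we have not determined the rate for small $k$. Our predictor is evaluated by an iterative procedure, and it would be useful to get the same guarantees from a lookup table like that of \cite{BN25}.

\appendix

\section{Proofs from Section \ref{sec:prelim}}

\lemsmooth*
\begin{proof}[Proof of Lemma \ref{lem:smooth}]
Since $r$ is even, $\Psi$ is smooth away from the origin. It is homogeneous of degree two, so it is continuously differentiable everywhere. The first claim follows from $|\sqrt{\Psi(W+tU)}-\sqrt{\Psi(W)}|\le|t|\sqrt{\Psi(U)}$.

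For the second claim, assume $U\ne0$ and let $\phi(t)=\sum_S\|W_S+tU_S\|^r$. Differentiating twice and applying H\"older's inequality gives
\[
\phi''(t)\le r(r-1)\sum_S\|W_S+tU_S\|^{r-2}\|U_S\|^2\le r(r-1)\phi(t)^{1-2/r}\Psi(U).
\]
The function $\phi$ vanishes at no more than one point. Elsewhere, since $2/r\le1$,
\[
(\phi^{2/r})''\le\tfrac2r\phi^{2/r-1}\phi''\le2(r-1)\Psi(U).
\]
Integrating twice proves the claim.

For the last claim, apply the second one to each partial sum. The linear terms have mean zero, so the left side is at most $(r-1)\sum_t\E\,\Psi(X_t-\E[X_t\mid\F_{t-1}])$. Each term of this sum is at most $4\,\E\,\Psi(X_t)$, by $\Psi(W-U)\le2\Psi(W)+2\Psi(U)$ and Jensen's inequality.
\end{proof}

\lemevi*
\begin{proof}[Proof of Lemma \ref{lem:evi}]
With $\eta=1/(B\sqrt J)$, we have $\|u_{j+1}-z\|^2\le\|u_j-z\|^2-2\eta\ip{F(u_j)}{z-u_j}+\eta^2B^2$. Summing over $j$ gives $2\eta\sum_j\ip{F(u_j)}{z-u_j}\le2+J\eta^2B^2=3$. Now divide by $2\eta J$.
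\end{proof}

\lemconc*
\begin{proof}[Proof of Lemma \ref{lem:conc}, part 1]
We have $\E\|\bar X-\E X\|^2\le2/n$. Changing one copy of $X$ changes $\|\bar X-\E X\|$ by at most $2\sqrt2/n$. By McDiarmid's inequality, this norm exceeds its mean by more than $t$ with probability at most $\exp(-nt^2/4)$.
\end{proof}

\section{Proofs from Section \ref{sec:main} and Subsection \ref{sub:tests}}

\leminterp*
\begin{proof}[Proof of Lemma \ref{lem:interp}]
For $p\ge2$ we have $q\le2$, so $\Err_p(h)\le\Err_2(h)\le\varepsilon$. Let $1<p<2$ and $e=\cE_S(h)$. Then $\|e\|_1\le\E\|y-h(x)\|_1\le2$. By H\"older's inequality and the identity $q(p-1)=p$,
\[
\|e\|_p^p\le\|e\|_1^{2-p}\big(\|e\|_2^2\big)^{p-1}\le2^{2-p}\,4^{p-1}(\varepsilon/2)^{p}=\varepsilon^p.\qedhere
\]
\end{proof}

Let $\delta'=\delta/(12T|\cG|)$. For a fixed predictor $h$ and group $S$, the array $\hat\cE_S(h)$ is an average of $n_0$ independent arrays of squared norm at most $2$. By Lemma \ref{lem:conc} and the choice of $n_0$,
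\begin{equation}\label{eq:estimate}
\P\big[\|\hat\cE_S(h)-\cE_S(h)\|>\gamma/4\big]\le\delta'.
\end{equation}

\lemfirst*
\begin{proof}[Proof of Lemma \ref{lem:first}]
By \eqref{eq:estimate}, with probability at least $1-\delta/4$ all the estimates in Step 1 are within $\gamma/4$. Assume that they are. If the algorithm stops, then $\Err_2(f)\le\gamma$. Otherwise, let $U=\hat\cE_S(f)$ for the chosen group $S$, and note that $\|\cE_S(f)\|\ge\gamma/2$. Projection does not increase the distance to $y$, so
\begin{align*}
L(f')&\le L(f)-2\ip{U}{\cE_S(f)}+\sum_v\P[x\in S,\ R(f(x))=v]\,\|U_v\|^2\\
&\le L(f)-\|\cE_S(f)\|^2+\|U-\cE_S(f)\|^2\le L(f)-\frac{3\gamma^2}{16}.
\end{align*}
For every $(x,y)$, omitting the argument $x$,
\[
\|g-y\|^2-\|f'-y\|^2=\ip{g-f'}{g+f'-2y}\le\|g-f'\|_\infty\|g+f'-2y\|_1\le\frac4K\le\frac{\gamma^2}{16}.
\]
Taking expectations and adding the two bounds proves the lemma.
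\end{proof}

\lemvalidate*
\begin{proof}[Proof of Lemma \ref{lem:validate}]
Fix a candidate $h$, and let $\bar w_h$ be the sample average of $w_h$. We have $\E w_h=L(h)-L(g)+M(h)/8$. From $w_h=\ip{h-g}{h+g-2y}+\frac18\|h-g\|^2$ we get $|w_h|\le4\|h-g\|$, so $\operatorname{Var}w_h\le16M(h)$. Also $w_h\in[-2,9/4]$, so $|w_h-\E w_h|\le6$. Let $t=M(h)/8+\gamma^2/32$. Since $M(h)\le8t$, Bernstein's inequality gives
\[
\P[|\bar w_h-\E w_h|>t]\le2\exp\left(-\frac{n_0t^2}{32M(h)+4t}\right)\le2\exp\left(-\frac{n_0t}{260}\right)\le2\exp\left(-\frac{n_0\gamma^2}{8320}\right)\le2\delta'.
\]
Combine this with \eqref{eq:estimate}. Except with probability $T(|\cG|+2)\delta'\le\delta/4$, every candidate has all its estimates $\hat\cE_S(h)$ within $\gamma/4$ and satisfies
\[
L(h)-L(g)-\frac{\gamma^2}{32}\le\bar w_h\le L(h)-L(g)+\frac14M(h)+\frac{\gamma^2}{32}.
\]
A good candidate then has $\|\hat\cE_S(h)\|\le3\gamma/4$ for all $S$ and $\bar w_h\le\gamma^2/16$, so it is accepted. An accepted candidate has $\Err_2(h)\le\gamma$ and $L(h)-L(g)\le\gamma^2/16+\gamma^2/32$.
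\end{proof}

\section{Proofs from Subsection \ref{sub:online}}

Let $\F_t$ be generated by the samples of Step 1 and the first $t$ samples of Step 2. Then $W_t$, $a_t$ and the randomized predictor $H_t=(H_{t,c})_c$ are $\F_{t-1}$-measurable, and $H=\frac1n\sum_tH_t$. Since $|z_t|\le2$, every $a_t$ is positive. Both proofs use the identity
\begin{equation}\label{eq:polar}
2\ip{z-u}{z'-u}=\|z-u\|^2+\|z'-u\|^2-\|z-z'\|^2 .
\end{equation}

\lempotential*
\begin{proof}[Proof of Lemma \ref{lem:potential}]
Let $P_t=\Psi(W_t)+32a_t/n$ and $b_t=2\hat\mu_{c_t}\E_{u\sim H_{t,c_t}}\ip{\hat m_{c_t}-u}{y_t-u}$. Then $P_1=32/n$ and $|b_t|\le4$.

\emph{One round.} We show by induction on $t$ that, for every sequence of samples,
\begin{equation}\label{eq:step}
P_{t+1}-P_t\le\frac{4r}{n^2}-\frac{rb_t}{n}.
\end{equation}
If \eqref{eq:step} holds in the earlier rounds, then each of them raises the potential by at most $8r/n$. So $P_t\le32/n+8r$, and $a_t\le1+rn/4\le rn$. By \eqref{eq:xi} and the triangle inequality, $\Psi(\xi_t)\le4$ and $\Psi(W_t)\le4$. The inner product of the first term of $F_{t,c}(u)$ with a unit vector has the form $\ip{\nabla\Psi(W_t)}{U}$, where $\Psi(U)\le2$ by \eqref{eq:psi}. By Lemma \ref{lem:smooth}, that term has norm at most $4\sqrt2$. Since $r\ge2$,
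\[
\|F_{t,c}(u)\|\le4\sqrt2+\sqrt2\,rn+2\sqrt2\,r\le8rn=B.
\]
We may therefore apply Lemma \ref{lem:evi} to $F_{t,c_t}$ with $z=y_t$, which gives
\[
\ip{\nabla\Psi(W_t)}{\xi_t}+a_tz_t+rb_t\le\frac1n .
\]
On the other hand, Lemma \ref{lem:smooth} and the update rules give
\[
P_{t+1}-P_t\le\frac1n\ip{\nabla\Psi(W_t)}{\xi_t}+\frac{4(r-1)}{n^2}+\frac{a_tz_t}{n}.
\]
The last two inequalities imply \eqref{eq:step}.

\emph{Summing over rounds.} Define
\[
\tilde Q(H)=\sum_c\mu_c\hat\mu_c\,\E_{u\sim H_c}\|u-m_c\|^2,\qquad
\zeta=\sum_c\mu_c\hat\mu_c\|\hat m_c-m_c\|^2 .
\]
By \eqref{eq:polar},
\[
\E[b_t\mid\F_{t-1}]=2\sum_c\mu_c\hat\mu_c\,\E_{u\sim H_{t,c}}\ip{\hat m_c-u}{m_c-u}\ge\tilde Q(H_t)-\zeta .
\]
Given that $N\ge1$ samples of Step 1 fall in cell $c$, the expectation of $\|\hat m_c-m_c\|^2$ is $(1-\|m_c\|^2)/N\le1/N$. Hence $\E[\hat\mu_c\|\hat m_c-m_c\|^2]\le1/n$ for every $c$, and $\E\zeta\le1/n$. Summing \eqref{eq:step} over $t$ and taking expectations, we obtain
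\[
\E\,\Psi(W_{n+1})+\frac{32}{n}\E\,a_{n+1}+r\,\E\,\tilde Q(H)\le\frac{32+5r}{n}\le\frac{21r}{n}.
\]
All three terms are nonnegative, so $\E\,\Psi(W_{n+1})\le21r/n$, $\E\,a_{n+1}\le r$ and $\E\,\tilde Q(H)\le21/n$.

\emph{Passing to population quantities.} Since $\mu_c^2\le2\mu_c\hat\mu_c+(\mu_c-\hat\mu_c)^2$, we have
\[
Q(H)\le2\tilde Q(H)+2\sum_c(\mu_c-\hat\mu_c)^2 .
\]
The last sum has expectation at most $1/n$, so $\E\,Q(H)\le44/n$. Finally, $\E[\xi_t\mid\F_{t-1}]=\cE(H_t)$. Lemma \ref{lem:smooth} with $X_t=\xi_t/n$ gives $\E\,\Psi(W_{n+1}-\cE(H))\le16r/n$. Therefore $\E\,\Psi(\cE(H))\le2(21+16)r/n=74r/n$.
\end{proof}

\lemlossH*
\begin{proof}[Proof of Lemma \ref{lem:loss-H}]
By \eqref{eq:polar} and the Cauchy--Schwarz inequality,
\[
\E[z_t\mid\F_{t-1}]=\tfrac12\big(M(H_t)+L(H_t)-L(g)\big),\qquad \E[z_t^2\mid\F_{t-1}]\le2M(H_t).
\]
Let $\Gamma_t=L(H_t)-L(g)+\frac34M(H_t)$. Using $1/(1+z)\le1-z+2z^2$ for $z\ge-1/2$, we get
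\[
\E\left[\frac1{1+z_t/32}\,\middle|\,\F_{t-1}\right]\le1-\frac{M(H_t)+L(H_t)-L(g)}{64}+\frac{M(H_t)}{256}=1-\frac{\Gamma_t}{64}\le e^{-\Gamma_t/64}.
\]
Since $\Gamma_t$ is $\F_{t-1}$-measurable, $\exp\big(\frac1{64}\sum_{i\le t}\Gamma_i\big)/a_{t+1}$ is a positive supermartingale that starts at $1$. By Markov's inequality, its value at $t=n$ exceeds $8$ with probability at most $1/8$. By Lemma \ref{lem:potential}, $a_{n+1}$ exceeds $8r$ with probability at most $1/8$. Outside these two events,
\[
L(H)-L(g)+\frac34M(H)=\frac1n\sum_t\Gamma_t\le\frac{64\ln(64r)}{n}\le\frac{192r}{n}.\qedhere
\]
\end{proof}

\section{Proofs from Subsection \ref{sub:accuracy}}

\lemrepair*
\begin{proof}[Proof of Lemma \ref{lem:repair}]
Fix the outcome of Steps 1--2. If $\bar s\le512/n$, then $A_2$ always holds. So assume that $\bar s>512/n$, which implies $\sigma>0$. The vector $\hat\omega=(\hat\omega_c)_c$ is an average of $n$ independent, identically distributed vectors. Its mean $\omega$ has blocks $\omega_c=\sigma_c\mu_c(m_c-\bar u_c)$. Thus $\|\omega_c\|^2=\mu_c\sigma_c^2s_c$ and $\|\omega\|^2=\sigma^2\bar s$, while
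\[
\E\|\hat\omega-\omega\|^2\le\frac1n\E\big[\sigma_{c(x)}^2\|y-\bar u_{c(x)}\|^2\big]\le\frac{2\sigma^2}{n}.
\]
By Markov's inequality, with probability at least $3/4$ we have $\|\hat\omega-\omega\|^2\le8\sigma^2/n\le\|\omega\|^2/64$.

Let $I=\{c:s_c<\bar s/16\}$, and let the subscript $I$ denote restriction to these cells. Then $\|\omega_I\|^2\le\sigma^2\bar s/16$, that is, $\|\omega_I\|\le\|\omega\|/4$. On the event above, $\|\hat\omega_I\|\le\frac38\|\omega\|$ and $\|\hat\omega\|\ge\frac78\|\omega\|$, so $c^*$ falls in $I$ with probability at most $9/49$. Hence $A_2$ has probability at least $\frac34\cdot\frac{40}{49}>\frac12$.

Now fix the outcome of Steps 1--3 and let $\mu=\mu_{c^*}$. We may assume $\mu>0$, since otherwise $\nu=0$. Let $N\sim\mathrm{Bin}(n,\mu)$ be the number of samples of Step 4 in $c^*$. Given $N$, the expectation of $\|\tilde m-m_{c^*}\|^2$ is at most $1/N$ if $N\ge1$ and at most $2$ if $N=0$. In both cases it is at most $2/(N+1)$. Since
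\[
\E\frac1{N+1}=\frac{1-(1-\mu)^{n+1}}{(n+1)\mu}\le\frac1{n\mu},
\]
we get $\E\nu\le2/n$. Markov's inequality gives the claim about $A_3$.
\end{proof}

\lemroundloss*
\begin{proof}[Proof of Lemma \ref{lem:round-loss}]
The only remaining randomness is in the independent draws $u_c\sim H_c$. View $\bar u$ as the deterministic predictor $x\mapsto\bar u_{c(x)}$. We have $L(H)=L(\bar u)+\sigma^2$ and $M(H)=M(\bar u)+\sigma^2$, so $A_1$ reads
\begin{equation}\label{eq:A1}
L(\bar u)+\frac34M(\bar u)\le L(g)+\frac{192r}{n}-\frac74\sigma^2 .
\end{equation}
Define
\[
Y=\sum_{c\ne c^*}\mu_c\|u_c-\bar u_c\|^2,\qquad
\Lambda=2\sum_{c\ne c^*}\mu_c\ip{u_c-\bar u_c}{\bar u_c-m_c}.
\]
Then $Y\ge0$, $\E Y\le\sigma^2$ and $\E\Lambda=0$. By independence and the Cauchy--Schwarz inequality,
\[
\E\Lambda^2\le4\sum_c\mu_c^2\sigma_c^2\|\bar u_c-m_c\|^2=4\sigma^2\bar s .
\]

The squared error of a predictor with value $h_c$ on each cell $c$ is $\sum_c\mu_c\|h_c-m_c\|^2$ plus a term that does not depend on the predictor. Expanding around $\bar u_c$ for $c\ne c^*$ gives
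\[
L(h)=L(\bar u)-s_{c^*}+\nu+Y+\Lambda .
\]
To bound $M(h)$, write $u_c-g_c=(u_c-\bar u_c)+(\bar u_c-g_c)$ for $c\ne c^*$, and
\[
\tilde m-g_{c^*}=(\tilde m-m_{c^*})+(m_{c^*}-\bar u_{c^*})+(\bar u_{c^*}-g_{c^*}).
\]
The squared norm of a sum of $j$ vectors is at most $j$ times the sum of their squared norms, so
\[
M(h)\le3M(\bar u)+2Y+3s_{c^*}+3\nu .
\]
Combining the two bounds,
\[
L(h)+\frac14M(h)\le L(\bar u)+\frac34M(\bar u)-\frac14s_{c^*}+\frac74\nu+\frac32Y+\Lambda .
\]
By $A_2$ we have $s_{c^*}/4\ge\bar s/64-8/n$, and by $A_3$ we have $\frac74\nu\le7/n$. Together with \eqref{eq:A1} and $r\ge2$, this gives
\[
L(h)+\frac14M(h)\le L(g)+\frac{200r}{n}-Z,\qquad\text{where }Z=\theta-\frac32Y-\Lambda\text{ and }\theta=\frac74\sigma^2+\frac{\bar s}{64}.
\]

It remains to bound $\P[Z\ge0]$ from below. If $\sigma=0$, then $Z=0$. Otherwise $\theta>0$ and
\[
\E Z\ge\frac{\sigma^2}{4}+\frac{\bar s}{64}\ge\frac\theta7 .
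\]
Since $Y\ge0$, the positive part $Z_+$ is at most $|\theta-\Lambda|$. The AM--GM inequality gives $\theta^2\ge\frac7{64}\sigma^2\bar s$, so
\[
\E Z_+^2\le\theta^2+4\sigma^2\bar s\le38\theta^2 .
\]
By the Cauchy--Schwarz inequality, $\theta/7\le\E Z_+\le\sqrt{\P[Z\ge0]\,\E Z_+^2}$. Hence $\P[Z\ge0]\ge1/(49\cdot38)=1/1862$.
\end{proof}

\section{Proofs from Subsection \ref{sub:calibration}}

\lemroundcal*
\begin{proof}[Proof of Lemma \ref{lem:round-cal}]
For every cell $c$, including $c^*$, let $X_c=\mu_c\,\xi(c,u_c,m_c)$. Then
\[
\cE(h)=\cE(H)+\Big(\sum_cX_c-\cE(H)\Big)-X_{c^*}+\mu_{c^*}\xi(c^*,\tilde m,m_{c^*}).
\]
Given Steps 1--4, the arrays $X_c$ are independent, their means add up to $\cE(H)$, and $\sum_c\E\,\Psi(X_c)\le2Q(H)$ by \eqref{eq:xi}. We bound the overall expectation of $\Psi$ on each of the four terms, using Lemma \ref{lem:potential}.
\begin{enumerate}
\item The first term contributes at most $74r/n$.
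\item By Lemma \ref{lem:smooth}, the second contributes at most $8r\,\E\,Q(H)\le352r/n$.
\item Since $\Psi(X_{c^*})\le\sum_c\Psi(X_c)$, the third contributes at most $2\,\E\,Q(H)\le88/n$.
\item By \eqref{eq:xi} and Lemma \ref{lem:repair}, the fourth contributes at most $2\,\E\nu\le4/n$.
\end{enumerate}
As $\sqrt\Psi$ is a norm and $r\ge2$, we conclude that $\E\,\Psi(\cE(h))\le4(426r+92)/n\le2000r/n$.
\end{proof}

\lemtime*
\begin{proof}[Proof of Lemma \ref{lem:time}]
The numbers $T$, $n_0$, $n$, $J$ and $K$ are polynomial in the stated parameters. We store only the nonzero blocks of each array. Each $\hat\cE(\cdot)$ has at most $n_0|\cG|$ such blocks. Each $W_t$ has at most $nJ|\cG|$, and so does its gradient, which for $W_t\ne0$ is
\[
\nabla\Psi(W_t)_S=2\Psi(W_t)^{1-r/2}\|(W_t)_S\|^{r-2}(W_t)_S .
\]
The values $\hat\mu_c$, $\hat m_c$ and $\hat\omega_c$ are stored only for cells that occur in the samples. Projection onto $\Delta_k$ can be done by sorting. From the stored $W_t$ and $a_t$ we can thus compute, for any given cell $c$, all the points $u_{t,c,j}$ in polynomial time, and with them $\bar u_c$ and $\sigma_c$.

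To construct $\tau$, encode cells as distinct elements of the field with $2^b$ elements, where $b=k\lceil\log_2(K+1)\rceil+|\cG|+\log_2(nJ)$. Draw a uniformly random polynomial of degree less than $n_0$ over this field, and let $\tau(c)$ be the first $\log_2(nJ)$ bits of its value at $c$. By interpolation, the values at any set of at most $n_0$ cells are independent and uniform. Drawing and evaluating this polynomial takes polynomial time.
\end{proof}

\section{Proofs from Section \ref{sec:lower}}

\thmlower*
\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\X$ be a single point and $m=\E y$, so that $\Err_p(h)=\|h-m\|_p$. Fix any $f$.

For the first bound, consider $m=(\frac12\pm2\varepsilon,\frac12\mp2\varepsilon,0,\dots,0)$. A successful output determines the sign. The KL divergence between the two label distributions is $4\varepsilon\ln\frac{1+4\varepsilon}{1-4\varepsilon}\le64\varepsilon^2$. The Bretagnolle--Huber inequality \cite[Chapter 2]{Tsy09} states that the two error probabilities of any test between $P$ and $P'$ add up to at least $\frac12e^{-\mathrm{KL}(P\|P')}$. Hence $2\delta\ge\frac12e^{-64n\varepsilon^2}$, which is the claimed bound.

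For the second bound, let $s=\lfloor(9\varepsilon)^{-q}\rfloor\ge1$. Form $s$ disjoint pairs of labels, and let $m$ put mass $1/s$ on one independent, uniformly random member of each pair. If $n\le s/2$, then at least $s/2$ pairs do not occur in the sample. Given the sample and $h$, the choices in these pairs are still independent and uniform. In each such pair, at least one of the two choices makes $h$ wrong by at least $1/(2s)$ on the first label. So with probability at least $1/2$, this happens in at least $s/4$ pairs, and then
\[
\|h-m\|_p\ge\frac{(s/4)^{1/p}}{2s}\ge\frac{s^{-1/q}}{8}>\varepsilon .
\]
This contradicts $\delta\le1/8$. Hence $n>s/2\ge\frac14(9\varepsilon)^{-q}$.
\end{proof}

\thmece*
\begin{proof}[Proof of Theorem \ref{thm:ece}]
Let $b=\lfloor k/s\rfloor\ge16$, and identify $sb$ of the labels with $[s]\times[b]$. Let $\X\subseteq[b]^s$ be a maximal set of words with pairwise Hamming distance at least $s/2$. At most $2^sb^{s/2}$ words are at distance less than $s/2$ from a given word, so
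\[
N=|\X|\ge(b/4)^{s/2}\ge2^{s}\ge4096 .
\]
Let $f(x)$ be uniform on the labels $(i,x_i)$ for $i\in[s]$. Then $\|f(x)-f(x')\|^2\ge1/s$ for $x\ne x'$. Draw a label $y(x)$ from $f(x)$, once and independently for each $x$, and let $D$ be uniform on the $N$ pairs $(x,y(x))$. Suppose that $n\le N/(1024s)$. We show that the algorithm succeeds with probability at most $1/2$ on this random instance, and hence on some fixed instance.

\emph{Calibration forces $h$ to move.} Let $d_x=h(x)-f(x)$. Call $x$ \emph{near} if $\|d_x\|\le1/(4\sqrt s)$, and \emph{far} otherwise. Two predictions $u,u'$ in the same bin satisfy
\[
\|u-u'\|^2\le\|u-u'\|_\infty\|u-u'\|_1\le\frac2\lambda<\frac1{4s}.
\]
The predictions at two near points are at distance at least $1/(2\sqrt s)$, so they lie in different bins. Suppose that at most $N/4$ points are far. Each far point shares a bin with at most one near point, so at least $N/2$ near points are alone in their bins. Each of these contributes
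\[
\frac1N\|h(x)-y(x)\|_1\ge\frac2N\Big(1-\frac1s-\frac1{4\sqrt s}\Big)>\frac1N
\]
to $\Err_1(h)$. Then $\Err_1(h)>1/2$, and the algorithm fails.

\emph{Moving costs accuracy.} Condition on the sample and on the coins of the algorithm. This fixes $h$, and we may assume that more than $N/4$ points are far. Let $U$ be the set of points that do not occur in the sample. Their labels are still independent, with $\E\,y(x)=f(x)$. At least $N/8$ points of $U$ are far, so
\[
\Delta=\sum_{x\in U}\|d_x\|^2\ge\frac{N}{128s}.
\]
A sampled point can lower the total squared error by at most $\|f(x)-y(x)\|^2\le1$. Therefore
\[
N\big(L(h)-L(f)\big)\ge-n+\Delta+2\sum_{x\in U}\ip{d_x}{f(x)-y(x)}.
\]
The last term has mean zero. Its variance is at most $4\Delta/s$, because $\E\ip{d_x}{y(x)}^2\le\|d_x\|^2/s$. By Chebyshev's inequality, it is below $-\Delta/2$ with probability at most $16/(s\Delta)\le2048/N\le1/2$. Outside this event,
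\[
L(h)-L(f)\ge\frac1{256s}-\frac1{1024s}>\frac1{512s},
\]
and the algorithm fails.
\end{proof}

\end{document}
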